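\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\tr}{\mathrm{t}}

\title[Mean-field type drift control with convex local costs]
{A nearly linear-time method for mean-field type drift control
with convex local costs in dimensions one and two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the control of the drift of a non-degenerate diffusion on the
torus, discretized with an explicit monotone scheme. The cost includes a convex
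function of the distribution of the final state, built from low-dimensional
Lipschitz terms. We construct a randomized method which computes an
$\varepsilon$-optimal randomized feedback for the discrete problem. In
dimension one, and in dimension two if the terms are local, it needs as many
arithmetic operations as a single resolution of the discrete
Hamilton-Jacobi-Bellman equation, up to a factor which is polylogarithmic in
the size of the grid, the magnitude of the data, and $1/\varepsilon$.
Differentiability and strong convexity are not required. In any dimension, the
same bound holds for the work spent on backward and forward passes. The method
rests on a regeneration property of the controlled chain which is uniform with
respect to the control.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Contributions of the article}

\paragraph{Context}

A standard stochastic control problem, whose cost is an expectation, is solved
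by one backward pass of dynamic programming. This is no longer possible when
the cost is a nonlinear function $\chi$ of the distribution of the final state.
For such mean-field type problems, Pfeiffer \cite{Pfe17} proposed to alternate
backward passes, with a linearized cost, and forward passes, which propagate
the distribution. His first method is a conditional gradient method on the
convex hull of the reachable distributions. He proved a convergence result
under a Lipschitz condition on the derivative of $\chi$. In his experiments
few passes were needed, also for a Wasserstein cost. This raises the question
studied here: is a convex mean-field type problem really more expensive than a
standard one?

Consider a discretization with $N_T$ time steps, $N_X$ grid points, and $N_U$
control values. A backward pass costs about
\begin{equation*}
\mathcal{N}= N_T N_X N_U
\end{equation*}
operations, which is also the size of the time-dependent data. For a smooth
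convex cost, the conditional gradient method reaches the accuracy $\varepsilon$
in $O(1/\varepsilon)$ passes; see \cite{Jag13}, and \cite{YYP26} for a recent
application to mean-field control. Linear rates are known when the mean-field
cost is smooth and the problem contains a strongly convex running cost or
regularization \cite{LP23,LiuP,Lav26}. These rates deteriorate as the strong
convexity vanishes, and they do not cover non-smooth costs or bang-bang
problems. Without such assumptions, the best general bound with a logarithmic
dependence on $\varepsilon$ that we know of comes from cutting-plane methods
\cite{LSW15}: up to logarithms, $N_X$ passes and $N_X^3$ further operations.
For linear programs, the treewidth method of \cite{DLY21}, applied with the
time slices as separators, gives $\mathcal{N}N_X^2$.

\paragraph{Main result}

We study diffusions on the $n$-dimensional torus with a bounded controlled
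drift and an uncontrolled, non-degenerate, Lipschitz volatility. They are
discretized with an explicit monotone scheme, with $\delta t$ of the order of
$\delta x^2$ (Assumption \ref{hypChain}). The cost $\chi$ is built from
$O(N_X)$ convex Lipschitz functions of a bounded number of linear forms
(Assumption \ref{hypCost}). We prove in Theorem \ref{theoMain} that a
randomized algorithm solves the discrete problem with accuracy $\varepsilon$ in
\begin{equation*}
\mathcal{N} \cdot \operatorname{polylog}(N_X \Gamma/\varepsilon)
\end{equation*}
operations on real numbers if $n=1$, or if $n=2$ and $\chi$ is local. Here
$\Gamma$ bounds the data. The count includes all auxiliary computations. For
bounded $N_U$ and up to logarithms, the cutting-plane bound $\delta x^{-4}$
becomes $\delta x^{-3}$ in dimension one, and $\delta x^{-6}$ becomes
$\delta x^{-4}$ in dimension two. In the remaining cases, the work spent on
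backward and forward passes obeys the same bound, but linear algebra on
matrices of size about $N_X$ may dominate.

\paragraph{Description of the method}

Whatever the control, after a time $h^2$ the distribution of the state
dominates a fixed fraction of the uniform distribution on the cell of size $h$
from which it started. We remove this fraction and let it start afresh from the
uniform distribution. After logarithmically many removals almost nothing is
left. An \emph{excursion} started from a cell is therefore described by
polylogarithmically many numbers: its cost and the masses that it hands over to
other cells. The removal preserves the monotonicity of the dynamic programming
operator, so that a linear function of these numbers is minimized by a backward
pass in a small space-time box. Letting the cells shrink near the final time,
we obtain a convex problem with about $N_X$ low-dimensional blocks, whose boxes
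cover the space-time grid polylogarithmically many times.

This problem is solved by a path-following method with about $\sqrt{N_X}$
iterations. A block is examined again only when its variables have moved.
Weighting the blocks by the volume of their boxes ensures that the expensive
ones are rarely examined.

The removal of a minorizing measure is the splitting technique of Nummelin
\cite{Num78} and of Athreya and Ney \cite{AN78}. A related device is classical
in average-cost control \cite{Ros68}, and Lyons and Sullivan \cite{LS84} use a
similar idea to replace Brownian motion by a chain on a discrete set. The
path-following method uses the entropic barrier \cite{BE19}, evaluated by
sampling as in \cite{BdK22}, and lazy updates in the spirit of
\cite{CLS21,DLY21}. Nearly linear bounds on the number of oracle calls for
block problems are due to \cite{DJLPY22}, and to \cite{GLPSWY24} in a weighted
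form. We also need a small number of linear systems, and we give a
self-contained variant. To our knowledge, the multiscale reduction of the
control problem and the resulting complexity bound are new.

\paragraph{Structure of the article}

The setting is fixed in the next subsection. Section \ref{section2} establishes
the reduction (Theorem \ref{theoReduction}). Section \ref{section3} contains
the algorithms and the complexity bound. Section \ref{section4} lists cost
functions to which the bound applies.

\subsection{Formulation of the problem and assumptions}

\paragraph{General notations}

The maximum norm is denoted by $|\cdot|$, and the $\ell^1$ and Euclidean norms
by $|\cdot|_1$ and $|\cdot|_2$. The closed Euclidean unit ball is $\mathbb{B}$
and the canonical basis is $(\mathbf{e}_i)$. For a positive definite matrix
$H$, we set $\|h\|_H= (h^\tr H h)^{1/2}$. Transition matrices act on measures
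from the right and on functions from the left.

We count operations on exact real numbers. Arithmetic operations, comparisons,
elementary functions, and uniform random numbers have unit cost. The letters
$C$ and $c$ denote positive constants which depend only on the dimension $n$
and on the constant $\Lambda \geq 1$ of the assumptions below. We fix
$\varepsilon \in (0,1/2]$. With $M$ and $\Gamma$ as defined below, $\Ot(A)$
stands for a quantity bounded by $C A \log^C(M\Gamma/\varepsilon)$.

\paragraph{Controlled Markov chains}

Let $M \geq 2$ be a power of two. The state space is $S= (\Z/M\Z)^n$, with the
distance induced by $|\cdot|$. Thus $\delta x= 1/M$ and $N_X= M^n$. The control
set $U$ has $N_U$ elements, and the initial distribution $m_0$ is arbitrary.
If the control $u$ is used at time $j \in \{0,\dots,N_T-1\}$ in the state $x$,
the cost $f_j(x,u)$ is paid and the state jumps to $x+e$ with probability
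$p_j(x,u;e)$, where $e \in E:= \{ e \in \Z^n \,|\, |e| \leq \Lambda \}$.

\begin{hyp} \label{hypChain}
It holds that $M^2/\Lambda \leq N_T \leq \Lambda M^2$. There exist probability
distributions $q_j(x;\cdot)$ on $E$ such that for all $j$, $x$, $x'$, and $u$:
\begin{enumerate}
\item[(a)] $\sum_e q_j(x;e)\, e= 0$, and $q_j(x;e) \geq 1/\Lambda$ for
$e \in \{0, \pm \mathbf{e}_1,\dots,\pm \mathbf{e}_n\}$;
\item[(b)] $|q_j(x;e)-q_j(x';e)| \leq \Lambda |x-x'|/M$ for all $e \in E$;
\item[(c)] $|p_j(x,u;e)-q_j(x;e)| \leq \Lambda/M$ for all $e \in E$.
\end{enumerate}
\end{hyp}

For example, consider $\mathrm{d}X_t= b(t,X_t,u_t)\,\mathrm{d}t +
\sigma(t,X_t)\,\mathrm{d}W_t$ on the torus, with $b$ bounded and
$\sigma \sigma^\tr= \operatorname{diag}(a_1,\dots,a_n)$. Suppose that the $a_i$
are bounded, bounded away from zero, and uniformly Lipschitz in $x$. The upwind
scheme \cite{KD01} is given by
\begin{equation*}
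p_j(x,u;\pm \mathbf{e}_i)= \frac{\delta t}{2 \delta x^2}\, a_i
+ \frac{\delta t}{\delta x} \max(\pm b_i,0),
\end{equation*}
the remaining mass being put on $e=0$. It satisfies the assumption if
$\delta t/\delta x^2$ is a sufficiently small constant. No regularity or
convexity is asked of $b$ and $f$.

\paragraph{Formulation of the problem}

A \emph{feedback} $\pi$ assigns to each pair $(j,x)$ a probability distribution
$\pi_j(x,\cdot)$ on $U$. We denote by $m_j^\pi$ the resulting distribution of
the state $X_j$. The problem is
\begin{equation*} \tag{$P$} \label{eqPb}
\min_\pi \ J(\pi):= \mathbb{E}^\pi \Big[ \sum_{j=0}^{N_T-1} f_j(X_j,u_j) \Big]
+ \chi(m_{N_T}^\pi).
\end{equation*}
Controls with memory bring nothing more, since the feedback
$\pi_j(x,u)= \mathbb{P}[u_j= u \,|\, X_j=x]$ reproduces the distributions of
all pairs $(X_j,u_j)$. For $f=0$, we thus minimize $\chi$ on the convex hull of
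the reachable set, as in \cite{Pfe17}.

\begin{hyp} \label{hypCost}
There exist $I \leq \Lambda N_X$ and $\Gamma \geq 1$ such that
\begin{equation} \label{eqCost}
\chi(m)= \min_{\xi \in [-1,1]^I} \ \sum_{i=1}^I g_i(B_i m + B_i' \xi).
\end{equation}
Each $g_i$ is a convex $\Gamma$-Lipschitz function of at most $\Lambda$ real
variables, which can be evaluated in $\Lambda \log_2 M$ operations. The numbers
$g_i(0)$ and $f_j(x,u)$ and the entries of the matrices $B_i$ and $B_i'$ are
bounded by $\Gamma$ in absolute value.
\end{hyp}

Formula \eqref{eqCost} defines $\chi$ on the whole space $\R^S$, where it is
$I\Gamma^2$-Lipschitz for $|\cdot|_1$. We set
$\Gamma_1= N_T \Gamma + I \Gamma^2$.

We call $\chi$ \emph{local} if each index $i$ is given a position $x_i \in S$,
with at most $\Lambda$ indices per position, so that the following holds: with
at most $\Lambda$ exceptions, the $i$-th term of \eqref{eqCost} involves only
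variables $m(x)$ and $\xi_{i'}$ with $|x-x_i| \leq \Lambda$ and
$|x_{i'}-x_i| \leq \Lambda$.

\section{Analysis of the problem} \label{section2}

\subsection{Technical results}

\paragraph{Estimates which are uniform in the control}

The first lemma is the only place where the non-degeneracy of the noise is
used. Its proof is a discrete version of the classical parametrix argument.

\begin{lemma} \label{lemmaMinorization}
There exist $c_0, \theta \in (0,1/2)$, depending only on $n$ and $\Lambda$,
with the following property. Let $\ell$ be an integer with
$1 \leq \ell \leq c_0 M$, let $j + n\ell^2 \leq N_T$, and let $|x-x'| < \ell$.
Then, for every feedback $\pi$,
\begin{equation*}
\mathbb{P}^\pi \big[ X_{j+n\ell^2}= x' \,|\, X_j= x \big] \geq 2 \theta \ell^{-n}.
\end{equation*}
\end{lemma}

\begin{proof}
We can take $j=0$ and lift the chain to $\Z^n$, since the probability on the
torus is at least the lifted one.

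\emph{Step 1:} the frozen walk. Fix $k \geq 1$ and $x' \in \Z^n$. Define
$G_0= \mathbf{1}_{\{x'\}}$ and
\begin{equation*}
G_{r+1}(y)= \sum_e q_{k-r-1}(x';e)\, G_r(y+e), \quad 0 \leq r < k.
\end{equation*}
Let $\hat{q}$ be the characteristic function of one of the distributions
$q_j(x';\cdot)$. By Assumption \ref{hypChain}(a), we have
$|\hat{q}(\zeta)| \leq e^{-c|\zeta|^2}$ and
$|\nabla \hat{q}(\zeta)| \leq C|\zeta|$ on $[-\pi,\pi]^n$. The higher
derivatives of $\hat{q}$ are bounded. By Leibniz's rule, a product $\Phi_r$ of
$r$ such functions has derivatives of order $i \leq n+2$ bounded by
$C (r+1)^{i/2} e^{-cr|\zeta|^2}$.

A finite difference $\nabla^a G_r$ of order $a$ is the Fourier transform of
$\Phi_r$ times a trigonometric polynomial which vanishes at order $a$ at the
origin. Estimating it directly, and also after $n+2$ integrations by parts, we
obtain
\begin{equation} \label{eqKernel}
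|\nabla^a G_r(y)| \leq C (r+1)^{-\frac{n+a}{2}}
\Big( 1 + \frac{|y-x'|}{\sqrt{r+1}} \Big)^{-n-2}, \quad a=0,1,2.
\end{equation}
Moreover,
\begin{equation} \label{eqKernelLower}
G_k(x) \geq c \ell^{-n} \quad \text{if $k= n\ell^2$ and $|x-x'|<\ell$}.
\end{equation}
Indeed, let $\Sigma$ be the average covariance matrix of the $k$ steps. Its
eigenvalues lie between $c$ and $C$. A Taylor expansion of $\log \hat{q}$ and
the Gaussian bound on $\Phi_k$ show that $k^{n/2} G_k(x)$ differs from the
density of the normal distribution with covariance $\Sigma$, taken at
$(x'-x)/\sqrt{k}$, by a quantity which tends to zero as $k \to \infty$,
uniformly in the step distributions. This gives \eqref{eqKernelLower} for large
$\ell$. For the finitely many other values, we use $G_k(x) \geq \Lambda^{-k}$.

\emph{Step 2:} perturbation. Let $\mu_j$ be the distribution of $X_j$, with
$X_0=x$, and let $p_j^\pi(y;e)= \sum_u \pi_j(y,u) p_j(y,u;e)$. Summing the
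increments of $\mathbb{E}[G_{k-j}(X_j)]$, we get
\begin{gather*}
\mu_k(x') - G_k(x)= \sum_{j=0}^{k-1} \sum_y \mu_j(y) h_j(y), \\
h_j(y):= \sum_e \big( p_j^\pi(y;e) - q_j(x';e) \big) G_{k-j-1}(y+e).
\end{gather*}
The weights $p_j^\pi(y;\cdot)-q_j(y;\cdot)$ are bounded by $\Lambda/M$ and
annihilate constants. The weights $q_j(y;\cdot)-q_j(x';\cdot)$ are bounded by
$\Lambda|y-x'|/M$ and annihilate affine functions. Hence \eqref{eqKernel}, with
$a=1$ and $a=2$, yields
\begin{equation*}
|h_j(y)| \leq \frac{C}{M} (k-j)^{-\frac{n+1}{2}}
\Big( 1 + \frac{|y-x'|}{\sqrt{k-j}} \Big)^{-n-1},
\qquad |h_j|_1 \leq \frac{C}{M} (k-j)^{-\frac{1}{2}}.
\end{equation*}
Set $A= \max_{1 \leq j \leq n\ell^2} j^{n/2} \max_y \mu_j(y)$. We use the first
bound for $j<k/2$ and the second one for $j \geq k/2$. For all
$1 \leq k \leq n\ell^2$ and all $x'$, this gives
\begin{equation} \label{eqPerturbation}
|\mu_k(x')-G_k(x)| \leq C (1+A) \frac{\sqrt{k}}{M}\, k^{-n/2}
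\leq C c_0 (1+A)\, k^{-n/2}.
\end{equation}
By \eqref{eqKernel} with $a=0$, it follows that $A \leq C + Cc_0(1+A)$. Thus
$A \leq C$ if $c_0$ is small. Decreasing $c_0$ again, we conclude with
\eqref{eqKernelLower} and \eqref{eqPerturbation}.
\end{proof}

\begin{lemma} \label{lemmaConfinement}
There exists $C_1 \geq 1$, depending only on $n$ and $\Lambda$, such that the
following holds for all $L \geq 1$ and $1 \leq \ell \leq M$. Under any
feedback, from any time and state, the probability that the chain moves farther
than $C_1 L \ell$ within $3nL\ell^2$ steps is at most $e^{-L}$.
\end{lemma}

\begin{proof}
The conditional mean of a jump is at most $C/M$. The accumulated drift is thus
at most $CL\ell$, which is less than $C_1 L\ell/2$ for large $C_1$. By the
maximal Azuma-Hoeffding inequality, the martingale part exceeds $C_1L\ell/2$
with probability at most $2n \exp(-c C_1^2 L)$.
\end{proof}

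\paragraph{Flows}

A \emph{flow} $\omega$ consists of numbers $\omega_j(x,u) \geq 0$, for
$0 \leq j<N_T$, and of a vector $\bar{\omega}_{N_T} \in \R_+^S$. For $j<N_T$,
we set $\bar{\omega}_j(x)= \sum_u \omega_j(x,u)$. The \emph{source} of the flow
is the signed measure on $\{0,\dots,N_T\} \times S$ defined by
\begin{equation*}
(\partial \omega)_j(x)= \bar{\omega}_j(x)
- \sum_{u,e} \omega_{j-1}(x-e,u)\, p_{j-1}(x-e,u;e),
\end{equation*}
where the sum is omitted for $j=0$. A feedback $\pi$ is \emph{compatible} with
$\omega$ if $\omega_j(x,u)= \bar{\omega}_j(x) \pi_j(x,u)$. Such a feedback is
always obtained by normalizing $\omega$.

\begin{lemma} \label{lemmaFlow}
If $\pi$ is compatible with the flow $\omega$, then
\begin{equation*}
\big| J(\pi) - \langle f, \omega \rangle - \chi(\bar{\omega}_{N_T}) \big|
\leq \Gamma_1 \, | \partial \omega - \delta_0 \otimes m_0 |_1.
\end{equation*}
\end{lemma}

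\begin{proof}
The difference $\bar{\omega}_j - m_j^\pi$ solves the forward equation of $\pi$
with the source $\partial \omega - \delta_0 \otimes m_0$. Stochastic matrices
do not increase $|\cdot|_1$. Therefore
$|\bar{\omega}_j - m_j^\pi|_1 \leq |\partial \omega - \delta_0 \otimes m_0|_1$
for all $j$, and the estimate follows.
\end{proof}

\subsection{Regeneration}

We fix $L= \lceil C_2 \log(M\Gamma/\varepsilon) \rceil$ and set
$\eta= e^{-L} + (1-\theta)^L$. The constant $C_2= C_2(n,\Lambda)$ is taken so
large that
\begin{equation} \label{eqChoiceL}
L \geq \Lambda/c_0^2, \qquad e^{-L} \leq \theta/N_X, \qquad
\Gamma_1 N_T N_X \, \eta \leq \varepsilon/4.
\end{equation}

\paragraph{Stages}

Set $t_0=0$. As long as $N_T-t_s \geq 2nL$, let $\ell_s \geq 1$ be the largest
power of two such that $2nL\ell_s^2 \leq N_T-t_s$, and set
$t_{s+1}= t_s + n\ell_s^2$. Let $\bar{s}$ be the first index with
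$N_T-t_{\bar{s}}<2nL$, and set $\ell_{\bar{s}}=1$ and $t_{\bar{s}+1}=N_T$. The
interval $[t_s,t_{s+1}]$ is called stage $s$.

Each stage $s<\bar{s}$ consumes a fraction of the remaining time which lies
between $1/(8L)$ and $1/(2L)$. In particular, $L$ such stages consume at most
one half of it. Consequently,
\begin{equation} \label{eqScales}
\begin{gathered}
\bar{s}= \Ot(1), \qquad M \leq C \sqrt{L}\, \ell_0, \\
\ell_s/2 \leq \ell_{s'} \leq \ell_s \quad
\text{for } s \leq s' \leq \min(s+L,\bar{s}).
\end{gathered}
\end{equation}
For $s<\bar{s}$, we have $\ell_s \leq c_0 M$ by \eqref{eqChoiceL}. We then
partition $S$ into dyadic cubes of side $\ell_s$, called the \emph{cells} of
stage $s$. We set $\Pi_s(x,x')= \ell_s^{-n}$ if $x$ and $x'$ are in the same
cell, and $\Pi_s(x,x')=0$ otherwise. For the last stage, we set
$\Pi_{\bar{s}}=0$.

\paragraph{Atoms}

An \emph{atom} is a pair $\alpha= (s_\alpha,Q_\alpha)$, where
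$1 \leq s_\alpha \leq \bar{s}$ and $Q_\alpha$ is a cell of stage $s_\alpha-1$.
It carries the uniform distribution $\nu_\alpha$ on $Q_\alpha$. We add an
initial atom $\alpha_0= (0,S)$, with $\nu_{\alpha_0}= m_0$. We write
$\ell_\alpha= \ell_{s_\alpha}$ and
$\hat{\nu}_\alpha= \delta_{t_{s_\alpha}} \otimes \nu_\alpha$. The number of
atoms is $\Ot(N_X)$, and it is at most $N_TN_X$. Moreover,
\begin{equation} \label{eqVolume}
\sum_\alpha \ell_\alpha^{n+2}
\leq \ell_0^{n+2} + \sum_{s<\bar{s}} \frac{N_X}{\ell_s^n}\, \ell_s^{n+2}
\leq 2 N_T N_X.
\end{equation}
Let $D_\alpha$ and $D_\alpha^+$ be the sets of points whose distance to
$Q_\alpha$ is at most $C_1L\ell_\alpha$ and $2C_1L\ell_\alpha$, respectively.
By \eqref{eqScales}, their diameter is at most $CL\ell_\alpha$. The
\emph{stages of $\alpha$} are
$s_\alpha,\dots,s_\alpha^+:= \min(s_\alpha+L-1,\bar{s})$. Together, they last
at most $3nL\ell_\alpha^2$ steps.

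\paragraph{Excursions}

Fix an atom $\alpha$ and a feedback $\pi$. For a stage $s$ of $\alpha$, let
$P_s^\pi$ be the transition matrix from $t_s$ to $t_{s+1}$ of the chain killed
when it leaves $D_\alpha^+$. Let $F_s^\pi(x)$ be the expected running cost of
this killed chain during the stage. The key property is
\begin{equation} \label{eqPositivity}
(P_s^\pi - \theta \Pi_s)(x,x') \geq 0, \quad
\forall x \in D_\alpha, \ \forall x' \in S.
\end{equation}
Indeed, let $s<\bar{s}$ and let $x'$ be in the cell of $x$. By Lemmas
\ref{lemmaMinorization} and \ref{lemmaConfinement} and by \eqref{eqChoiceL},
we have $P_s^\pi(x,x') \geq 2\theta \ell_s^{-n} - e^{-L}
\geq \theta \ell_s^{-n}$.

The \emph{excursion} from $\alpha$ under $\pi$ is the sequence of non-negative
measures
\begin{equation} \label{eqForward}
\mu_{s_\alpha}= \nu_\alpha, \qquad
\mu_{s+1}= (\mathbf{1}_{D_\alpha} \mu_s)(P_s^\pi - \theta \Pi_s),
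\quad s_\alpha \leq s \leq s_\alpha^+.
\end{equation}
We record three quantities.
\begin{itemize}
\item The running cost is
$\varphi= \sum_s \langle \mathbf{1}_{D_\alpha} \mu_s, F_s^\pi \rangle$.
\item The mass handed over to the atom $\beta= (s+1,Q)$ is
$r_\beta= \theta \mu_s(Q \cap D_\alpha)$ if $s$ is a stage of $\alpha$, and
$r_\beta=0$ otherwise.
\item The final measure is $m= \mu_{\bar{s}+1}$ if $s_\alpha^+= \bar{s}$, and
$m=0$ otherwise.
\end{itemize}
Set $Z_\alpha(\pi)= (1,\varphi,r,m)$. We denote by $K_\alpha$ the convex hull
of $0$ and of all the vectors $Z_\alpha(\pi)$. This set is compact.

By \eqref{eqScales}, only $CL^{n+1}$ coordinates of $r$ can be non-zero. If
$s_\alpha^+= \bar{s}$, then $\ell_\alpha \leq 2$, so that only $CL^n$
coordinates of $m$ can be non-zero. We drop the other coordinates. Then
\emph{$K_\alpha$ lies in a space of dimension $\Ot(1)$.}

\begin{lemma} \label{lemmaExcursion}
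For each atom $\alpha$ and each feedback $\pi$, there is a flow
$\omega^{\alpha,\pi}$, compatible with $\pi$, which has the running cost
$\varphi$, the final vector $m$, and a source satisfying
\begin{equation*}
\Big| \partial \omega^{\alpha,\pi} - \hat{\nu}_\alpha
+ \sum_\beta r_\beta \hat{\nu}_\beta \Big|_1 \leq \eta.
\end{equation*}
Moreover, $\sum_\beta r_\beta + |m|_1 \leq 1$.
\end{lemma}

\begin{proof}
For a stage $s$ of $\alpha$ and $t_s \leq j < t_{s+1}$, let $\omega_j$ be the
distribution of $(X_j,u_j)$ for the killed chain started from
$\mathbf{1}_{D_\alpha} \mu_s$ at time $t_s$. Set $\omega_j=0$ at the other
times, and $\bar{\omega}_{N_T}=m$. The measure
$\theta (\mathbf{1}_{D_\alpha}\mu_s) \Pi_s$ removed at time $t_{s+1}$ is the
sum of the measures $r_\beta \nu_\beta$ with $s_\beta= s+1$. Hence the source
is $\hat{\nu}_\alpha - \sum_\beta r_\beta \hat{\nu}_\beta$, minus the discarded
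mass. As $m$ and the discarded mass are non-negative, the last assertion
follows.

Mass is discarded in two ways. First, it is killed outside $D_\alpha^+$, or
outside $D_\alpha$ at the beginning of a stage. This loss can only grow if
$\theta$ is replaced by $0$ in \eqref{eqForward}. It is then at most the
probability of leaving $D_\alpha$, which is at most $e^{-L}$ by Lemma
\ref{lemmaConfinement}. Second, if $s_\alpha^+<\bar{s}$, the measure
$\mu_{s_\alpha+L}$ is dropped. Its mass is at most $(1-\theta)^L$.
\end{proof}

\begin{lemma} \label{lemmaOracle}
A linear form can be minimized on $K_\alpha$ in $\Ot(\ell_\alpha^{n+2} N_U)$
operations. The computed minimizer is either $0$ or a vector $Z_\alpha(\pi)$.
In the second case, the flow $\omega^{\alpha,\pi}$ is obtained at the same
cost.
\end{lemma}

\begin{proof}
It suffices to minimize
$a \varphi + \langle y,r \rangle + \langle \phi,m \rangle$ over $\pi$, for
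given $a$, $y$, and $\phi$, and to compare the resulting vector with $0$. For
$x$ in a cell $Q$ of stage $s<\bar{s}$, set $Y_s(x)= y_{(s+1,Q)}$. Set also
$Y_{\bar{s}}=0$. By \eqref{eqForward}, the criterion equals
$\langle \nu_\alpha, V^\pi_{s_\alpha} \rangle$, where
\begin{equation*}
V_s^\pi= \mathbf{1}_{D_\alpha} \big[ a F_s^\pi
+ (P_s^\pi - \theta \Pi_s) V_{s+1}^\pi + \theta Y_s \big].
\end{equation*}
The terminal value $V^\pi_{s_\alpha^++1}$ is $\phi$ if $s_\alpha^+= \bar{s}$,
and $0$ otherwise. With the same terminal value, define
\begin{equation} \label{eqBackward}
V_s= \mathbf{1}_{D_\alpha} \Big[ \min_\pi \big( aF_s^\pi + P_s^\pi V_{s+1} \big)
- \theta \Pi_s V_{s+1} + \theta Y_s \Big].
\end{equation}
The minimum is the value function of a standard problem on
$[t_s,t_{s+1}] \times D_\alpha^+$. Dynamic programming provides it, together
with a feedback which attains it at all points simultaneously.

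If $V_{s+1}^\pi \geq V_{s+1}$, then $V_s^\pi \geq V_s$ by
\eqref{eqPositivity}. Thus $V^\pi_{s_\alpha} \geq V_{s_\alpha}$ for all $\pi$,
with equality for the concatenation of the feedbacks just found. A forward pass
then gives $Z_\alpha(\pi)$ and the flow. Both passes take place in a box with
$\Ot(\ell_\alpha^{n+2})$ points.
\end{proof}

\subsection{The reduced problem}

We write the elements of $K_\alpha$ as
$z_\alpha= (\lambda_\alpha,\varphi_\alpha,(r_{\alpha\beta})_\beta,m_\alpha)$.
The number $\lambda_\alpha$ is the mass which starts from $\alpha$. The reduced
problem is
\begin{equation*} \tag{$\tilde{P}$} \label{eqReduced}
\begin{gathered}
\min_{z_\alpha \in K_\alpha} \ \tilde{J}(z):= \sum_\alpha \varphi_\alpha
+ \chi \Big( \sum_\alpha m_\alpha \Big), \\
\text{s.t.} \quad \lambda_{\alpha_0}=1, \qquad
\lambda_\beta= \sum_\alpha r_{\alpha\beta}, \quad \forall \beta \neq \alpha_0.
\end{gathered}
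\end{equation*}

\begin{theorem} \label{theoReduction}
Let Assumptions \ref{hypChain} and \ref{hypCost} hold.
\begin{enumerate}
\item For each $\alpha$, let
$z_\alpha= \sum_k \lambda_{\alpha k} Z_\alpha(\pi_{\alpha k})$, with
$\lambda_{\alpha k} \geq 0$ and $\sum_k \lambda_{\alpha k} \leq 1$. Let
$\delta$ be the $\ell^1$-norm of the residual of the equations of
\eqref{eqReduced}. Then every feedback $\pi$ compatible with
$\omega= \sum_{\alpha,k} \lambda_{\alpha k}\, \omega^{\alpha,\pi_{\alpha k}}$
satisfies
\begin{equation*}
|J(\pi) - \tilde{J}(z)| \leq \Gamma_1 \delta + \varepsilon/4.
\end{equation*}
\item It holds that $\Val(\tilde{P}) \leq \Val(P) + \varepsilon/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lemmaExcursion}, we have
$\langle f,\omega \rangle + \chi(\bar{\omega}_{N_T})= \tilde{J}(z)$. By the
same lemma, $\partial \omega - \delta_0 \otimes m_0$ equals
\begin{equation*}
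(\lambda_{\alpha_0}-1) \hat{\nu}_{\alpha_0} + \sum_{\beta \neq \alpha_0}
\Big( \lambda_\beta - \sum_\alpha r_{\alpha\beta} \Big) \hat{\nu}_\beta,
\end{equation*}
up to an error whose $\ell^1$-norm is at most $N_TN_X\eta$. The first assertion
follows from Lemma \ref{lemmaFlow} and \eqref{eqChoiceL}.

Now let $\pi$ be any feedback, and use it in all excursions. The masses handed
over form a substochastic matrix on the set of atoms, along which $s_\alpha$
strictly increases. Let $\lambda_\alpha \in [0,1]$ be the probability that the
corresponding chain, started from $\alpha_0$, visits $\alpha$. Then
$z_\alpha= \lambda_\alpha Z_\alpha(\pi)$ is feasible for \eqref{eqReduced}, and
$\pi$ is compatible with $\sum_\alpha \lambda_\alpha \omega^{\alpha,\pi}$. By
the first assertion, $\tilde{J}(z) \leq J(\pi) + \varepsilon/4$.
\end{proof}

\section{Numerical method} \label{section3}

\subsection{A path-following method with lazy updates}

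This subsection is independent of the control problem. We consider a feasible
problem of the form
\begin{equation} \label{eqBlock}
\min \ \sum_{a=1}^N \langle c_a,z_a \rangle, \quad \text{s.t.} \quad
Az:= \sum_{a=1}^N A_a z_a= b \in \R^{N'}, \quad z_a \in K_a.
\end{equation}
The sets $K_a$, called \emph{blocks}, are compact, convex, and lie in spaces of
dimension at most $d$. A number $R \geq 2$ bounds $|c_a|_2$, the entries of $A$
and $b$, and the Euclidean norms of the points of the blocks. Each block has an
\emph{oracle} which, given $v \in \mathbb{B}$ and a tolerance, returns a point
of the block minimizing $\langle v,\cdot \rangle$ up to this tolerance. Weights
$w_a \geq 1$ and an accuracy $\delta \in (0,1/2]$ are given. We set
\begin{equation*}
W= 2N' + \sum_a w_a, \qquad G= dRW/\delta,
\end{equation*}
and we denote by $\mathcal{Q}$ any fixed polynomial in $d$ and $\log G$.

\begin{proposition} \label{propBlock}
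A randomized algorithm computes, with probability at least $1-\delta$, points
$z_a \in K_a$ such that $|Az-b|_1 \leq \delta$ and such that the cost exceeds
the value of \eqref{eqBlock} by at most $\delta$. Each $z_a$ is given as a
convex combination of at most $\mathcal{Q}$ answers of its oracle. Moreover:
\begin{enumerate}
\item The numbers $n_a$ of calls to the oracles satisfy
$\sum_a w_a n_a \leq \mathcal{Q}W$. All tolerances are at least
$e^{-\mathcal{Q}}$.
\item There are at most $\mathcal{Q}\sqrt{W}$ iterations. Each of them requires
$O(1)$ products by $A$ and $A^\tr$, and one linear system with a matrix
$D + \sum_a A_a H_a A_a^\tr/w_a$, where $D$ is diagonal and $D$ and the $H_a$
are positive definite.
\item The other computations take $\mathcal{Q}W^{3/2}$ operations.
\end{enumerate}
\end{proposition}

\paragraph{Exponential measures}

Let $K$ be a convex body in a space of dimension at most $d$. For a vector
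$\psi$, consider the probability measure on $K$ with a density proportional to
$e^{-\langle \psi,\cdot \rangle}$. Let $\bar{z}(\psi)$ be its mean and
$\Sigma(\psi)$ its covariance matrix, so that $D\bar{z}= -\Sigma$. We use the
following known facts. If $\|h\|_{\Sigma(\psi)} \leq r<1$, then
\begin{equation} \label{eqSelfConc}
(1-r)^2\, \Sigma(\psi) \preceq \Sigma(\psi+h) \preceq (1-r)^{-2}\, \Sigma(\psi).
\end{equation}
Furthermore,
\begin{gather}
\|z-\bar{z}(\psi)\|_{\Sigma(\psi)^{-1}} \leq 1 \ \Longrightarrow \ z \in K,
\label{eqDikin} \\
\|\psi\|_{\Sigma(\psi)}^2 \leq d, \qquad
\langle \psi,\bar{z}(\psi) \rangle \leq \min_K \langle \psi,\cdot \rangle + d.
\label{eqParameter}
\end{gather}
Properties \eqref{eqSelfConc} and \eqref{eqDikin} follow from the
self-concordance of the log-Laplace transform of $K$ and of its conjugate, the
entropic barrier \cite{BE19}, by \cite[Theorem 2.1.1]{NN94}. For the two
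inequalities \eqref{eqParameter}, see \cite{Che21} and \cite{KV06},
respectively.

The next lemma collects standard algorithmic facts. From now on,
$\kappa= 1/100$.

\begin{lemma} \label{lemmaSampling}
Let $K \subset R\mathbb{B}$ be a block and let $\rho, \delta' \in (0,1/2]$.
\begin{enumerate}
\item Given $z \in 2R\mathbb{B}$, one can compute a convex combination $k$ of
answers of the oracle with $|z-k|_2 \leq \operatorname{dist}(z,K) + \delta'$.
\item Given $\psi$, one can compute a vector $\hat{z}$ and a matrix $H$ such
that, for the body $K+\rho\mathbb{B}$ and with probability at least
$1-\delta'$,
\begin{equation} \label{eqEstimates}
\|\hat{z}-\bar{z}(\psi)\|_{H^{-1}} \leq \kappa^2, \qquad
(1-\kappa) H \preceq \Sigma(\psi) \preceq (1+\kappa) H.
\end{equation}
\end{enumerate}
The numbers of calls and of operations, and the logarithms of the inverse
tolerances, are polynomial in $d$ and $\log(R/\delta')$ in the first case, and
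in $d$ and $\log \big( R(1+|\psi|_2)/(\rho\delta') \big)$ in the second case.
\end{lemma}

\begin{proof}
(1) Let $D= \operatorname{dist}(z,K)$ and $\tau= \delta'/3$. We run the
ellipsoid method \cite{GLS88} on $\mathbb{B}$. At a center $v \in \mathbb{B}$,
the oracle returns a point $k$ with $\langle v,k-z \rangle \leq D+\tau$. We
stop if $k=z$. Otherwise we keep the half-space
$\{ v' \,|\, \langle v'-v,k-z \rangle \geq 0 \}$. The points
$v' \in \mathbb{B}$ such that $\langle v',k-z \rangle \geq D+\tau$ for all
answers $k$ are never cut off. As long as the convex hull of the answers is at
distance at least $D+2\tau$ from $z$, these points include a ball of radius
$\tau/(6R)$. This can last only $O(d^2 \log(R/\tau))$ steps. It remains to
project $z$ on the convex hull of the answers with accuracy $\tau$, which is an
explicit convex program of polynomial size.

(2) Suppose first that the body has an exact membership test. It contains the
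ball of radius $\rho$ around any answer of the oracle, and it lies in
$2R\mathbb{B}$. The rounding and sampling algorithms of \cite{LV06} then
generate a point whose distribution is within a prescribed total variation
distance of the exponential measure. Their running time is polynomial in $d$,
in $\log(R(1+|\psi|_2)/\rho)$, and in the logarithm of the inverse of that
distance. The marginals of a log-concave measure have exponential tails. Hence
the empirical mean and covariance of polynomially many samples satisfy
\eqref{eqEstimates} with probability at least $1-\delta'/4$.

To emulate an exact test, we run this procedure on $K+\rho'\mathbb{B}$, where
$\rho'$ is uniform in $[\rho,(1+\tau')\rho]$ and is not disclosed to the
procedure. This body lies in a dilation of $K+\rho\mathbb{B}$ of ratio
$1+\tau'$. For a polynomially small $\tau'$, the joint distribution of the
samples therefore changes by at most $\delta'/4$. Suppose that the procedure
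makes at most $T$ tests. Once its own random numbers are fixed, at most $2^T$
points can ever be tested. With probability at least $1-\delta'/2$, the
distance to $K$ of each of them differs from $\rho'$ by more than
$2^{-T-2}\delta'\tau'\rho$. Then (1), used with this accuracy, answers all the
tests correctly.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propBlock}]
\emph{Step 1:} modified problem. We replace each $K_a$ by
$K_a+\rho\mathbb{B}$. We add $z_i^+-z_i^-$ to the left-hand side of the $i$-th
equation, where $z_i^\pm \in [0,R']$ are new blocks with weight $1$ and cost
$R'' z_i^\pm$. The numbers $1/\rho$, $R'$, and $R''$ are sufficiently large
fixed powers of $G$. The value of the problem does not increase, and the total
weight is now $W$. There is a feasible point $z^\circ$ such that each block
contains $z_a^\circ+\rho\mathbb{B}$: take a feasible point of \eqref{eqBlock}
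and $z_i^\pm=R'/2$. Until the last step, the notations of \eqref{eqBlock} refer
to the modified problem.

The algorithm maintains a number $t>0$ and a vector $y \in \R^{N'}$. We always
write
\begin{equation*}
\psi_a= (t c_a - A_a^\tr y)/w_a.
\end{equation*}
We start from $t= 1/(R''R'^2)$ and $y=0$, and from a point $z$ such that
\begin{equation} \label{eqStart}
Az=b, \qquad \|z_a-\bar{z}_a(\psi_a)\|_{\Sigma_a(\psi_a)^{-1}} \leq \kappa/8,
\quad \forall a.
\end{equation}
For the original blocks, we take the estimate $\hat{z}$ of Lemma
\ref{lemmaSampling}. It leaves a residual $b'$ which is bounded by a power of
$G$ independent of $R'$. We then take $z_i^\pm= (R' \pm b_i')/2$. For these
blocks, the exponential measure has a mean within distance $1$ of $R'/2$ and a
standard deviation of at least $R'/4$. Thus \eqref{eqStart} holds for large
$R'$.

To \emph{refresh} the block $a$ means to compute $\hat{z}_a$ and $H_a$
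satisfying \eqref{eqEstimates} at the current value of $\psi_a$, and to set
\begin{equation*}
\psi_a^0= \psi_a, \qquad \Delta_a= \hat{z}_a - z_a, \qquad \tau_a=0.
\end{equation*}
We run Algorithm \ref{algoPath}, with $\gamma= \kappa/(2\sqrt{2dW})$. It
removes the error $\Delta_a$ gradually, in proportion to the distance travelled
by $\psi_a$. We assume for the moment that all the estimates succeed.

\vspace{2mm}

\begin{algorithm}[H]
Refresh all blocks and set $e=0$\;
\While{$t < 4dW/\delta$}{
  Find $y'$ such that the vectors $h_a= \gamma \psi_a - A_a^\tr y'/w_a$ satisfy
  $\sum_a A_a(z_a - H_a h_a)= b$\;
  Replace $t$ by $(1+\gamma)t$ and $y$ by $(1+\gamma)y+y'$, so that $\psi_a$
  becomes $\psi_a+h_a$\;
  \For{each block $a$}{
    Set $\tau_a'= \min(\|h_a\|_{H_a}, \kappa-\tau_a)$ and
    $e_a= (\tau_a'/\kappa) \Delta_a$\;
    Replace $z_a$ by $z_a - H_ah_a + e_a$ and $\tau_a$ by $\tau_a+\tau_a'$\;
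  }
  Refresh the blocks for which $\tau_a= \kappa$\;
}
\KwResult{the point $z-e$}
\caption{Path-following with lazy updates}
\label{algoPath}
\end{algorithm}

\vspace{2mm}

The equation for $y'$ has the matrix $\sum_a A_aH_aA_a^\tr/w_a$. The added
blocks contribute its diagonal part $D$, so that it is invertible.

\emph{Step 2:} invariants. By \eqref{eqSelfConc} and \eqref{eqEstimates},
\begin{equation} \label{eqClose}
(1-6\kappa) H_a \preceq \Sigma_a(\psi) \preceq (1+6\kappa) H_a
\quad \text{if } \|\psi-\psi_a^0\|_{H_a} \leq 2\kappa.
\end{equation}
At the beginning of an iteration, we have $A(z-e)=b$ and
$\|\psi_a-\psi_a^0\|_{H_a} \leq \tau_a<\kappa$ by construction. We prove by
induction that, at this moment,
\begin{equation} \label{eqInvariant}
\|\Delta_a\|_{H_a^{-1}} \leq \kappa/4, \ \ \forall a, \qquad
\sum_a w_a \|e_a\|_{H_a^{-1}}^2 \leq \kappa^2/4.
\end{equation}
Initially, this follows from \eqref{eqStart} and \eqref{eqEstimates}.

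Assume \eqref{eqInvariant}. Consider the Hilbert norm
$\|h\|^2= \sum_a w_a \|h_a\|_{H_a}^2$ and the subspace
$\mathcal{V}= \{ (A_a^\tr v/w_a)_a \,|\, v \in \R^{N'} \}$. Its orthogonal is
$\mathcal{V}^\perp= \{ h \,|\, \sum_a A_aH_ah_a=0 \}$. The step $h$ satisfies
$h-\gamma\psi \in \mathcal{V}$ and $h-(H_a^{-1}e_a)_a \in \mathcal{V}^\perp$.
It is therefore the sum of the projection of $\gamma\psi$ on
$\mathcal{V}^\perp$ and of the projection of $(H_a^{-1}e_a)_a$ on
$\mathcal{V}$. By \eqref{eqParameter} and \eqref{eqClose}, we have
$\|\psi\|^2 \leq 2dW$. Hence
\begin{equation} \label{eqStep}
\|h\| \leq \gamma \sqrt{2dW} + \kappa/2= \kappa.
\end{equation}
Since $w_a \geq 1$, we get $\|h_a\|_{H_a} \leq \kappa$.

Consider the situation after the update and before the refreshes. We have
$\|\psi_a-\psi_a^0\|_{H_a} \leq 2\kappa$. Summing the updates made since the
last refresh, we find
\begin{equation*}
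z_a= \hat{z}_a - H_a(\psi_a-\psi_a^0) - (1-\tau_a/\kappa) \Delta_a.
\end{equation*}
We integrate $D\bar{z}_a= -\Sigma_a$ on the segment $[\psi_a^0,\psi_a]$ and use
\eqref{eqEstimates} and \eqref{eqClose}. This yields
\begin{equation} \label{eqTracking}
\|z_a-\bar{z}_a(\psi_a)\|_{H_a^{-1}}
\leq 13 \kappa^2 + (1-\tau_a/\kappa)\, \kappa/4.
\end{equation}
Moreover, $\|e_a\|_{H_a^{-1}} \leq \|h_a\|_{H_a}/4$. By \eqref{eqEstimates} and
\eqref{eqClose}, a refresh multiplies the norm $\|\cdot\|_{H_a^{-1}}$ by at
most $((1+\kappa)/(1-6\kappa))^{1/2}<1.1$. Together with \eqref{eqStep}, this
restores the second inequality of \eqref{eqInvariant}. If the block $a$ is
refreshed, then $\tau_a=\kappa$ in \eqref{eqTracking}. The norm of the new
vector $\Delta_a$ is thus at most $1.1 \cdot 13\kappa^2+\kappa^2<\kappa/4$.
This completes the induction.

\emph{Step 3:} optimality. After each update, the point $z^*=z-e$ satisfies
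$Az^*=b$. By \eqref{eqTracking}, the bound on $e_a$, and \eqref{eqClose}, we
have $\|z_a^*-\bar{z}_a(\psi_a)\|_{\Sigma_a(\psi_a)^{-1}} \leq 1$. By
\eqref{eqDikin}, $z^*$ is feasible. By \eqref{eqParameter},
\begin{equation*}
\langle \psi_a,z_a^* \rangle \leq \min_{K_a} \langle \psi_a,\cdot \rangle + 2d.
\end{equation*}
For every feasible point $z'$, it follows that
\begin{equation} \label{eqGap}
t \langle c,z^*-z' \rangle= \sum_a w_a \langle \psi_a,z_a^*-z_a' \rangle \leq 2dW.
\end{equation}
For $z'=z^\circ$, the right-hand side can be replaced by
$2dW-\rho\sum_a w_a|\psi_a|_2$. Therefore $|\psi_a|_2$ remains bounded by a
power of $G$, and each refresh costs $\mathcal{Q}$ calls and operations.

\emph{Step 4:} conclusion. The number of iterations is
$k= O(\sqrt{dW}\log G)$. Between two refreshes of a block, the norms
$\|h_a\|_{H_a}$ add up to at least $\kappa$. By \eqref{eqStep} and the
Cauchy-Schwarz inequality, $\sum_a w_a\|h_a\|_{H_a} \leq \kappa\sqrt{W}$ at
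each iteration. The number of refreshes, counted with the weights $w_a$, is
thus at most $W+k\sqrt{W} \leq \mathcal{Q}W$. We use Lemma
\ref{lemmaSampling}(2) with $1/\delta'$ equal to a large power of $G$. Then all
the estimates succeed with probability at least $1-\delta$. We stop the
algorithm if it exceeds the stated budgets, which happens only after a failure.

By \eqref{eqGap}, the result is $\delta/2$-optimal for the modified problem.
The cost of the original blocks is bounded by $NR(R+1)$ in absolute value.
Hence $\sum_i(z_i^++z_i^-) \leq \delta/2$ if $R''$ is large enough. We drop the
added blocks. By Lemma \ref{lemmaSampling}(1), we replace each $z_a^*$ by a
convex combination of answers at distance at most $2\rho$. For small $\rho$,
this changes the cost and the residual by at most $\delta/2$.
\end{proof}

\subsection{Algorithm and complexity}

We now write \eqref{eqReduced} in the form \eqref{eqBlock}. Besides the sets
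$K_\alpha$, we use the blocks $m(x) \in [0,N_TN_X]$, the blocks
$\xi_i \in [-1,1]$, and the truncated epigraphs
\begin{equation*}
\big\{ (v_i,v_i') \,\big|\, |v_i| \leq R_0, \
g_i(v_i) \leq v_i' \leq \Gamma(1+R_0) \big\},
\qquad R_0= \Gamma(N_TN_X^2+I).
\end{equation*}
The cost is $\sum_\alpha \varphi_\alpha + \sum_i v_i'$. The equations are those
of \eqref{eqReduced}, together with
\begin{equation*}
m= \sum_\alpha m_\alpha, \qquad v_i= B_im+B_i'\xi, \quad i=1,\dots,I.
\end{equation*}
This problem has the same value as \eqref{eqReduced}. The oracle of $K_\alpha$
is given by Lemma \ref{lemmaOracle}. The oracle of an epigraph minimizes a
convex Lipschitz function on a cube of bounded dimension. The ellipsoid method
does this with a number of evaluations which is polylogarithmic in the data and
in the inverse tolerance \cite[Chapter 4]{GLS88}.

\vspace{2mm}

\begin{algorithm}[H]
\emph{Reduction}. Build the stages and the atoms\;
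\emph{Optimization}. Apply Proposition \ref{propBlock} with
$\delta= \varepsilon/(8\Gamma_1)$, with the weights
$w_\alpha= 1+\ell_\alpha^{n+2}/N_T$ for the blocks $K_\alpha$, and with the
weight $1$ for the other blocks\;
\emph{Assembly}. Form the flow $\omega$ of Theorem \ref{theoReduction}(1) from
the resulting convex combinations\;
\KwResult{a feedback $\pi$ compatible with $\omega$}
\caption{Regeneration method}
\label{algoMain}
\end{algorithm}

\vspace{2mm}

\begin{theorem} \label{theoMain}
Let Assumptions \ref{hypChain} and \ref{hypCost} hold. With probability at
least $1-\varepsilon$, Algorithm \ref{algoMain} returns a feedback such that
$J(\pi) \leq \Val(P)+\varepsilon$.

The backward and forward passes and the assembly take $\Ot(N_TN_XN_U)$
operations altogether. The other computations take $\Ot(N_X^{2.88})$
operations, and $\Ot(N_X^{3/2}+N_X^{7/2-3/n})$ operations if $\chi$ is local.

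In particular, the total number of operations is $\Ot(N_TN_XN_U)$ if $n=1$, or
if $n=2$ and $\chi$ is local.
\end{theorem}

\begin{proof}
\emph{Step 1:} accuracy. The computed point satisfies the equations up to
$\delta$. By \eqref{eqCost} and the Lipschitz bounds,
\begin{equation*}
\chi \Big( \sum_\alpha m_\alpha \Big)
\leq \sum_i g_i(B_im+B_i'\xi) + \Gamma_1\delta
\leq \sum_i v_i' + 2\Gamma_1\delta.
\end{equation*}
Thus $\tilde{J}(z) \leq \Val(\tilde{P})+3\Gamma_1\delta$. Theorem
\ref{theoReduction} then gives
\begin{equation*}
J(\pi) \leq \Val(P)+4\Gamma_1\delta+\varepsilon/2= \Val(P)+\varepsilon.
\end{equation*}

\emph{Step 2:} cost of the passes. We have $d=\Ot(1)$ and $\log R=\Ot(1)$.
There are $\Ot(N_X)$ blocks and equations, and $W=\Ot(N_X)$ by
\eqref{eqVolume}. Hence $\mathcal{Q}=\Ot(1)$. By Lemma \ref{lemmaOracle}, a
call to the oracle of $K_\alpha$ costs $\Ot(w_\alpha N_TN_U)$ operations. By
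Proposition \ref{propBlock}(1), all these calls cost $\Ot(N_TN_XN_U)$. The
assembly adds $\Ot(1)$ flows per atom, and obeys the same bound by
\eqref{eqVolume}. The other oracles cost $\Ot(N_X)$ in total.

\emph{Step 3:} general costs. There are $\Ot(\sqrt{N_X})$ iterations, and $A$
has $\Ot(N_X)$ rows and columns. With fast matrix multiplication and inversion
\cite{CW90,BH74}, each linear system is formed and solved in $\Ot(N_X^{2.38})$
operations. This gives the bound $\Ot(N_X^{2.88})$.

\emph{Step 4:} local costs. If $\chi$ is local, each block appears in $\Ot(1)$
equations. The products by $A$ and $A^\tr$ and the construction of the matrix
then cost $\Ot(N_X)$. We solve the system by nested dissection \cite{Geo73}.

Give each equation a position and a scale. The equation of an atom $\beta$ has
a position in $Q_\beta$ and the scale $\ell_\beta$. The equations for $m(x)$
and $v_i$ have the positions $x$ and $x_i$ and the scale $1$. To an equation of
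scale $\ell$, attach the ball of radius $C_3L\ell$ around its position. To the
equations of the exceptional terms of $\chi$, attach the whole of $S$. By
\eqref{eqScales}, the following holds for a large constant $C_3$.
\begin{itemize}
\item The balls of two equations which share a block intersect.
\item A cube of side $\ell$ meets $\Ot(1)$ balls of scale $\ell$.
\end{itemize}

For a dyadic cube $Q$ of side $r \geq 2$, let $\mathcal{F}(Q)$ be the set of
equations whose ball meets $Q$ and is contained in none of the $2^n$ children
of $Q$. Such a ball meets a face of a child. These faces are covered by
$C(1+r/\ell)^{n-1}$ cubes of side $\ell$. Summing over the scales, we find that
$\mathcal{F}(Q)$ has $\Ot(r^{n-1})$ elements.

We perform Gaussian elimination, treating the dyadic cubes by increasing side.
An equation is eliminated with the smallest dyadic cube which contains its
ball. While the cubes of side $r$ are treated, any two remaining equations
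coupled by a non-zero entry have balls which meet a common dyadic cube of side
$r$. Indeed, this is true at the start, and it is preserved when $r$ doubles.
It implies that an equation eliminated with $Q$ is coupled only with elements
of $\mathcal{F}(Q)$, so that the entries created by its elimination have the
same property. The total cost is therefore
\begin{equation*}
\sum_{r=2,4,\dots,M} (M/r)^n \, \Ot(r^{3(n-1)})= \Ot(N_X+N_X^{3-3/n}).
\end{equation*}
Multiplying by the number of iterations gives the second bound.

Finally, $N_TN_X \geq N_X^{1+2/n}/\Lambda$. This is of order $N_X^3$ for $n=1$
and of order $N_X^2$ for $n=2$, which proves the last assertion.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The theorem is a complexity result for the discrete problem, in exact
arithmetic. The powers of the logarithm are large, and the method has not been
implemented.
\item The proof of Lemma \ref{lemmaMinorization} requires that the control
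perturbs the jump probabilities by $O(\delta x)$ only. A controlled volatility
is therefore not covered. Neither is the semi-Lagrangian scheme in the regime
$\delta x \leq \delta t$ used in \cite{Pfe17}.
\end{enumerate}
\end{remark}

\section{Examples of cost functions} \label{section4}

\subsection{Composition of linear costs}

Let $\chi(m)= \Psi(\langle \phi_1,m \rangle,\dots,\langle \phi_k,m \rangle)$,
where $k \leq \Lambda$ and $\Psi$ is convex, Lipschitz, and explicitly given.
This cost consists of a single term. It is local, and it can be added to any
other local cost as an exceptional term.

\subsection{Functions of the density and prescribed distributions}

The costs $\chi(m)= \sum_x g_x(m(x))$, with functions $g_x$ as in Assumption
\ref{hypCost}, are local. They include the $\ell^1$-distance and the squared
$\ell^2$-distance to a target, and penalizations of congestion.

Since $\Gamma$ enters only through its logarithm, constraints can be penalized
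at little cost. Suppose that the final distribution $m^*$ is prescribed, as in
stochastic optimal transport \cite{TT13}, and that it is reachable. Take
\begin{equation*}
\chi(m)= \frac{2N_T \max|f|+1}{\varepsilon}\, |m-m^*|_1.
\end{equation*}
An $\varepsilon$-optimal feedback then satisfies
$|m_{N_T}^\pi-m^*|_1 \leq \varepsilon$, and its running cost exceeds the value
of the constrained problem by at most $\varepsilon$. For $n \leq 2$, it is
computed in $\Ot(N_TN_XN_U)$ operations.

\subsection{Wasserstein distances}

Let $d_1$ be the Wasserstein distance for the graph metric of $S$, the edges
having length $\delta x$. With one variable $\xi \in [-1,1]$ for each edge, the
edges being oriented arbitrarily,
\begin{equation*}
d_1(m,m^*)= \min_\xi \ \delta x\, |\xi|_1
+ n\, | \operatorname{div} \xi - m + m^* |_1.
\end{equation*}
Indeed, an optimal transport sends at most a unit mass through each edge, and
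the penalty is exact because the diameter of $S$ is $n/2$. This cost is local.

For $n=1$, identify $S$ with the points $x_i= i\,\delta x$ of the line, for
$0 \leq i<M$. Let $Q^*$ be the quantile function of a distribution $m^*$ on
$S$, and let $q \geq 1$ be fixed. Up to an additive constant,
\begin{gather*}
d_q^q(m,m^*)= \sum_{i=0}^{M-2} g_i \Big( \sum_{k \leq i} m(x_k) \Big), \\
g_i(v):= \int_0^v \big( |x_i-Q^*(r)|^q - |x_{i+1}-Q^*(r)|^q \big) \,\mathrm{d}r.
\end{gather*}
The integrand is non-decreasing in $r$. Each $g_i$, extended affinely outside
$[0,1]$, is thus convex and piecewise affine. After a tabulation in $O(M^2)$
operations, it is evaluated by bisection. Assumption \ref{hypCost} is therefore
satisfied.

\subsection{Integral of interactions}

Let $\chi(m)= \sum_{x,x'} \phi(x,x') m(x) m(x')$, with a positive semi-definite
matrix $\phi$. A factorization $\phi= B^\tr B$ gives $\chi(m)= \sum_i (B_im)^2$,
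where the $B_i$ are the rows of $B$. We obtain the form \eqref{eqCost} by
extending the square affinely outside a bounded interval. This cost is not
local in general. For $n=1$, the factorization takes $O(N_X^3)$ operations, so
that the total number of operations remains $\Ot(N_TN_XN_U)$.

\end{document}
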